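# Tight Treewidth Bounds for Curvature-Preserving DC Convexification at Any Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior-point difference-of-convex (DC) algorithms for nonconvex quadratic programs need a convexifying metric that preserves positive curvature and keeps the Karush–Kuhn–Tucker (KKT) system sparse. Akoa's rank-sized border does both when the Hessian has few negative eigenvalues. We determine the worst-case cost of doing both for any number of them.

Let the Hessian have treewidth at most $w$ and satisfy $Q\succeq-\kappa\delta I$, where $\delta>0$ is a residual scalar shift and $\kappa\ge2$. A fixed metric has slowdown $s\ge1$ if, on every subspace where $Q$ is positive definite, its DC relaxation time is at most $s$ times that of the exact eigenvector correction plus $\delta I$. In exact arithmetic we construct such a metric, consisting of a least-rank correction and a scalar, whose bordered system has treewidth $O(wk)$. Here $k=k(\kappa,s)$ is explicit: it has order $\log^2\kappa$ for $s=1$ and order $1+\log\kappa/\log s$ for $s\ge2$.

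For all $\kappa\ge2$, $s\ge1$ and $w\ge20$ we prove a matching worst-case lower bound. It covers every metric of slowdown $s$, every choice of auxiliary variables and every elimination order. The same $k$ governs the worst-case rank of the metric change caused by fixing one variable. Least rank and nearly least norm, without the slowdown requirement, cost only a constant factor in width.

**Keywords:** nonconvex quadratic programming; DC programming; bordered KKT systems; treewidth; lower bounds

**Mathematics Subject Classification:** 90C20, 90C26, 90C51, 65F50

## 1 Introduction

This paper concerns the quadratic program

$$\min_{x\in\mathbb R^n}\quad f(x)=\tfrac12x^\top Qx+q^\top x\qquad\text{s.t.}\qquad x\in\mathcal K,\tag{1}$$

where $\mathcal K$ is a polyhedron and $Q$ is sparse, symmetric and indefinite. An interior-point DC algorithm chooses a metric $M\succeq0$ with $Q+M\succeq0$ and repeatedly factors KKT matrices containing $Q+M$ [10]. A uniform shift adds no fill but can slow the outer iteration severely. The correction $Q_-$ built from all negative eigenpairs leaves positive curvature untouched, but is generally dense.

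Akoa [1] stores selected negative-curvature directions in a border of the KKT matrix and covers the remainder with a scalar. The border gains a column for each direction, and high-rank indefiniteness is named there as a limit of the approach. Is that limit inherent? More generally, how much sparsity must *any* border give up in order to converge locally as fast as the eigenvector correction?

The answer does not involve the number of negative eigenvalues. Suppose that a uniform shift $\kappa\delta$ suffices to convexify $Q$, and that we accept a slowdown by a factor $s$ relative to $Q_-+\delta I$, as defined in Section 2.2. For $\kappa\ge2$ and $s\ge1$ put

$$k=k(\kappa,s):=1+\frac{\log\kappa}{\log(2s)}\,\log\Bigl(2+\frac1{s-1+1/\kappa}\Bigr).\tag{2}$$

Four results are proved, with all constructions in exact arithmetic. First, every positive diagonal shift that makes $Q$ positive definite can be replaced by a smaller correction of least possible rank, while the bags of a tree decomposition grow by a factor of at most 15 (Theorem 1). Second, a least-rank correction and a scalar attain slowdown $s$ with bags larger by a factor $O(k)$ (Theorem 2).

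Third, and this is the main result, the factor $k$ is necessary in the worst case for every treewidth bound $w\ge20$, whatever the metric, the auxiliary variables and the ordering (Theorem 3). Fourth, a rank-one change of $Q$ can be followed by a metric change of rank $O(k)$, and fixing a single variable can force rank at least $ck-1$, for an absolute $c>0$ (Theorem 4).

### 1.1 Relation to DC decompositions, sparse elimination and rational approximation

Bomze and Locatelli [4] studied undominated DC decompositions of quadratic functions, and Stott [14] parametrized the equivalent maximal lower bounds in the Loewner order. These works do not address sparsity. Cheng and Higham [5] obtain corrections from an indefinite factorization, with bounds that depend on the conditioning of its triangular factor. Verschueren et al. [15] preserve the block structure of optimal-control problems.

Exact congruence transformations at bounded treewidth are due to Fürer, Hoppen and Trevisan [6]; see also Solomonik [13]. Proposition 1 is a variant of their delayed elimination and serves only as a starting point.

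The rational function in Proposition 3 follows Newman's approximation of $|x|$ [9]. Writing such a function of a sparse matrix as a sparse Schur complement is familiar in lattice field theory [7]. Rational approximation also explains the low off-diagonal ranks of spectral projectors [8], the decay of singular values of Cauchy matrices [3], and low-rank updates of matrix functions [2]. The width bound of Theorem 2, taken alone, therefore comes from known ingredients.

What is added here is exact least rank and, above all, the converse. Classical lower bounds for rational approximation apply to functions of $Q$, and a rank bound for one off-diagonal block applies to one partition of the variables. Theorem 3 has neither restriction.

**Table 1.** Convexifications of a Hessian with treewidth $w$ and $n_-$ negative eigenvalues. The rank column excludes a residual scalar of order $\delta$.

| Correction | Rank | Width | Slowdown |
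|---|---|---|---|
| Uniform shift | $n$ | $w$ | at most $\kappa+1$ |
| Border of [1] with all negative eigenvectors | $n_-$ | at most $w+n_-$ | $1$ |
| Negative part of a sparse congruence | $n_-$ | $O(w)$ | not controlled |
| Rational function of $Q$ | at most $n$ | $O(wk)$ | $s$ |
| Theorems 2 and 3 | $n_-$ | $O(wk)$, worst-case optimal for $w\ge20$ | $s$ |

Section 2 defines slowdown and width. Sections 3–4 construct the metric and its border. Section 5 proves the lower bound, Section 6 treats changes of the Hessian, and the last two sections discuss limitations and conclude.

## 2 DC model, slowdown and width

**Notation.** For symmetric $X$ write $X[v]=v^\top Xv$. The spectral splitting of $Q$ is $Q=Q_+-Q_-$, with ranks $n_+$ and $n_-$, and $|Q|=Q_++Q_-$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

### 2.1 Minimal metrics

A *metric* for $Q$ is a matrix $M\succeq0$ with $Q+M\succeq0$. Its DC step is

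$$x^+\in\arg\min_{y\in\mathcal K}\ f(y)+\tfrac12M[y-x].\tag{3}$$

Testing on negative eigenvectors shows that every metric has rank at least $n_-$ and norm at least $-\lambda_{\min}(Q)$. A metric $H$ is *minimal* if no other metric $H'$ satisfies $H'\preceq H$. The following characterization is standard; compare [4, 14].

**Lemma 1** (Minimal metrics). *For a metric $H$ the following are equivalent:*

1. *$H$ is minimal;*
2. *the ranges of $H$ and $Q+H$ intersect only in zero;*
3. *$\operatorname{rank}H=n_-$ and $\operatorname{rank}(Q+H)=n_+$.*

*Proof.* If $u\ne0$ lies in both ranges, a small multiple of $uu^\top$ can be subtracted from $H$. Conversely, if $H'\preceq H$ is a metric, then $H-H'$ is below both $H$ and $Q+H$, so its range lies in both ranges. Thus 1 and 2 are equivalent.

Under 2, write $Q+H=UU^\top$ and $H=VV^\top$ with $[U\ V]$ of full column rank. Sylvester's law gives 3. Under 3, the sum of the two ranges contains the range of $Q$, of dimension $n_++n_-$, so the sum is direct. □

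### 2.2 Slowdown on a face

Suppose that $x$, $x^+$ and a KKT point $x^\star$ lie in the relative interior of a face with direction space $V\ne\{0\}$, and that $Q$ is positive definite on $V$. If the columns of $Z$ form a basis of $V$, then (3) gives

$$Z^\top(Q+M)(x^+-x^\star)=Z^\top M(x-x^\star).$$

The contraction factor of this iteration is $\theta=\max_{0\ne v\in V}M[v]/(Q+M)[v]$. Its *relaxation time* is

$$\tau_V(M):=\frac1{1-\theta}=\max_{0\ne v\in V}\frac{(Q+M)[v]}{Q[v]}.\tag{4}$$

For example, the factors $0.887$ and $0.192$ reported for the toy problem of [1] correspond to relaxation times of about $8.8$ and $1.2$.

Fix $\delta>0$. We say that $M$ has *slowdown* $s$ if $\tau_V(M)\le s\,\tau_V(Q_-+\delta I)$ for every nonzero subspace $V$ on which $Q$ is positive definite. Since lines are included, this is equivalent to

$$(Q+M)[v]\le s\,(Q_++\delta I)[v]\qquad\text{whenever }Q[v]>0.\tag{5}$$

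### 2.3 Borders and width

A *border* of $M$ is a symmetric matrix

$$\mathcal M=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix},\qquad M=M_{11}-M_{12}M_{22}^{-1}M_{21},\tag{6}$$

with $M_{22}$ nonsingular and of any size. Equivalently, $M[x]$ is the stationary value of $\mathcal M[(x,z)]$ over auxiliary variables $z$. The border of [1] is the case in which $M_{22}$ is diagonal.

The graph of a symmetric matrix has an edge for each nonzero off-diagonal entry. A *tree decomposition* assigns a bag $X_t$ of vertices to each node $t$ of a tree. Every edge must lie in some bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* is the least possible value of $\max_t|X_t|-1$. Up to this difference of one, it is the size of the largest front under the best symmetric elimination order. We use rooted binary decompositions, which can be obtained by duplicating bags.

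The *width* of a border is the treewidth of the union of the graphs of $\mathcal M$ and $Q$. A border has *order* $j$ over a given decomposition for $Q$ if adding auxiliary indices to the bags gives a decomposition of this union, with no bag growing by more than a factor $j$. A border is *balanced* if $M_{22}$ has equally many positive and negative eigenvalues.

One construction will be used twice. Let $F$ be square and nonsingular, and substitute $z=F^{-1}Ex$ in a quadratic form in $(x,z)$. The resulting form in $x$ has a balanced border, obtained by adding the multiplier term $z'^\top(Ex-Fz)$. Indeed, the auxiliary block is nonsingular and has a zero principal block of half its size.

**Lemma 2** (Rank of a difference). *If $\mathcal M$ and $\mathcal M'$ are borders of $M$ and $M'$ of the same size, then $\operatorname{rank}(M-M')\le\operatorname{rank}(\mathcal M-\mathcal M')$.*

*Proof.* Multiplication gives

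$$M-M'=\begin{pmatrix}I&-M'_{12}(M'_{22})^{-1}\end{pmatrix}(\mathcal M-\mathcal M')\begin{pmatrix}I\\-M_{22}^{-1}M_{21}\end{pmatrix}.\qquad\square$$

## 3 Least-rank DC regularization under a curvature cap

The construction combines a *seed*, which has the right rank but uncontrolled size, with a *cap*, which has the right size but full rank.

### 3.1 A sparse seed

**Proposition 1** (Seed). *Given a binary tree decomposition for $Q$, one can compute a balanced border of order 13 for a minimal metric $H_0$, using $O(\sum_t|X_t|^3)$ arithmetic operations and square roots.*

*Proof.* Let $B_t$ be the intersection of $X_t$ with its parent bag, empty at the root, and let $S_t=X_t\setminus B_t$. The sets $S_t$ partition the indices, and

$$Q[x]=\sum_t\bigl(Q_{S_tS_t}[x_{S_t}]+2x_{S_t}^\top Q_{S_tB_t}x_{B_t}\bigr).$$

Work from the leaves upward. Each child $t'$ of $t$ passes up at most $3|B_{t'}|$ variables $u_{t'}$, together with a quadratic form in $(u_{t'},x_{B_{t'}})$ that vanishes when $u_{t'}=0$. Add these forms to the term of $t$. The result is $A_t[\xi_t]+2\xi_t^\top E_tx_{B_t}$, where $\xi_t$ collects $x_{S_t}$ and the children's variables.

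Diagonalize $A_t$ by congruence, with diagonal entries in $\{1,-1,0\}$. Within each of the three groups, apply an orthogonal transformation so that at most $|B_t|$ coordinates remain coupled to $x_{B_t}$. This leaves the diagonal unchanged. We obtain an invertible substitution $(y_t,u_t)=W_t\xi_t$ in which $y_t$ is decoupled and $\dim u_t\le3|B_t|$. Pass $u_t$ and its terms to the parent. This step costs $O(|X_t|^3)$.

The map $x\mapsto(y_t)_t$ is invertible and writes $Q[x]$ as a signed sum of squares. Let $H_0[x]$ be the sum of the squares with sign $-1$. By Lemma 1 it is minimal.

The equations defining the $u_t$ form a unit triangular system, and imposing them by multipliers gives a balanced border. Bag $t$ receives $u_t$, its multiplier and the variables of at most two children. These are at most $12|X_t|$ indices. □

### 3.2 Moving the seed below a cap

**Proposition 2** (Minimal metric under a cap). *Let $D\succ0$ and $P:=Q+D\succ0$, and put $S=P+D$. If $H_0$ is a minimal metric, then*

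$$H[x]:=\min_v\ S^{-1}[Dx+Pv]+H_0[v]\tag{7}$$

*defines a minimal metric with $H\prec D$.*

*Proof.* The minimum is attained because $PS^{-1}P\succ0$. We have

$$DS^{-1}P=D-DS^{-1}D=P-PS^{-1}P.$$

Hence $DS^{-1}P$ is symmetric and $PS^{-1}P-DS^{-1}D=Q$. Expanding gives

$$S^{-1}[Px+Dv]-S^{-1}[Dx+Pv]=Q[x]-Q[v],$$

and therefore

$$(Q+H)[x]=\min_v\ S^{-1}[Px+Dv]+(Q+H_0)[v].\tag{8}$$

Equations (7) and (8) show that $H$ and $Q+H$ are positive semidefinite, with

$$\ker H=D^{-1}P\ker H_0,\qquad\ker(Q+H)=P^{-1}D\ker(Q+H_0).$$

Both ranks are preserved, so $H$ is minimal by Lemma 1. Taking $v=0$ in (7) and using $S\succ D$ gives $H\preceq DS^{-1}D\prec D$. □

### 3.3 A rational cap

**Proposition 3** (Cap). *Let $\kappa\ge2$, $s\ge1$, $\delta>0$ and $\varepsilon=(s-1)/2$. There is a strictly proper real rational function $r$, whose denominator has degree $d\le Ck$ and no zero in $[-\kappa\delta,\infty)$, with the following property. For every $Q\succeq-\kappa\delta I$, the matrix $D=r(Q)+\frac\delta4I$ satisfies*

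$$Q_-\prec D\preceq Q_-+\varepsilon|Q|+\tfrac\delta2I.\tag{9}$$

*Proof.* Let $\beta\ge2$ and an integer $p\ge1$ be chosen below. Put $\rho=\kappa\delta$, $J=\lceil\log\kappa/\log\beta\rceil$ and $\rho_j=\delta\beta^j$. Define

$$\psi(\lambda)=\Bigl(1+\frac\lambda\rho\Bigr)\prod_{j=0}^{J-1}\frac{\rho_j+\lambda}{\rho_j-\lambda},\qquad r(\lambda)=\frac{\lambda}{\psi(\lambda)^{2p}-1}.\tag{10}$$

Each factor of $\psi$ has modulus greater than one for $\lambda>0$ and less than one for $-\rho\le\lambda<0$. Also $\psi(0)=1$ and $\psi'(0)>0$. After clearing fractions and cancelling $\lambda$, the numerator of $r$ has degree $2pJ$. Its denominator has degree $d=2p(J+1)-1$ and no zero in $[-\rho,\infty)$.

On this interval, with limits taken at zero and at the zeros and poles of $\psi$,

$$E(\lambda):=r(\lambda)-\max\{-\lambda,0\}=\frac{|\lambda|}{\exp\bigl(2p\,\bigl|\log|\psi(\lambda)|\bigr|\bigr)-1}\ge0.$$

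The logarithms of the moduli of all factors have the same sign. That of factor $j$ has absolute value at least $2\min\{|\lambda|/\rho_j,\rho_j/|\lambda|\}$. This gives three estimates.

- If $|\lambda|\le\delta$, factor $j=0$ gives $E\le\delta/4$.
- If $\delta\le|\lambda|\le\rho$, some $j<J$ has $\rho_j\le|\lambda|\le\beta\rho_j$, so $E\le|\lambda|/(e^{4p/\beta}-1)$.
- If $\lambda\ge\rho$, the first factor gives $E\le\lambda/((1+\lambda/\rho)^{2p}-1)\le\rho/(4^p-1)$.

For $s\ge2$ choose $p=1$ and $\beta=4\varepsilon\ge s$. The last two bounds are then at most $\varepsilon|\lambda|$.

For $s<2$ choose $\beta=2$ and $p=\lceil\log_4(1+R)\rceil$, where $R=\min\{4\kappa,1/\varepsilon\}\le6/(s-1+1/\kappa)$. The last two bounds are then at most $\min\{|\lambda|,\rho\}/R\le\max\{\varepsilon|\lambda|,\delta/4\}$.

In both cases $d\le Ck$ and $0\le E\le\varepsilon|\lambda|+\delta/4$, which proves (9). □

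## 4 Bordered primal–dual formulation

### 4.1 The border

The form (7) is the stationary value over $(\xi,v)$ of

$$D[x]-D[x-\xi]+P[v]-P[v-\xi]+H_0[v]=2\xi^\top(Dx+Pv)-S[\xi]+H_0[v].\tag{11}$$

Its auxiliary block has $n$ eigenvalues of each sign, because $-S\prec0$ and the Schur complement $H_0+PS^{-1}P$ is positive definite.

**Theorem 1** (Least rank at constant order). *Let $D\succ0$ be diagonal with $Q+D\succ0$, and fix a binary tree decomposition for $Q$. There is a minimal metric $H\prec D$ with a balanced border of order 15. In particular, for every $\rho>\max\{0,-\lambda_{\min}(Q)\}$ one can have $\operatorname{rank}H=n_-$ and $\|H\|<\rho$.*

*Proof.* Use Proposition 2, and replace $H_0[v]$ in (11) by the border from Proposition 1. Put $\xi_i$ and $v_i$ in every bag containing $i$. This triples the bags, and the seed adds at most $12|X_t|$ further indices. Schur complements can be taken in stages and their inertias add, so the result is a balanced border. □

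**Theorem 2** (Curvature-preserving border). *Let $\kappa\ge2$, $s\ge1$, $\delta>0$ and $Q\succeq-\kappa\delta I$, and fix a binary tree decomposition for $Q$. There is a minimal metric $H$ such that $M=H+\frac\delta2I$ satisfies*

$$Q+M\succeq\tfrac\delta2I,\qquad M\preceq Q_-+\tfrac{s-1}2|Q|+\delta I.\tag{12}$$

*The metric $M$ has slowdown $s$ and a balanced border of order $Ck$. The border is computable in $O(k^3\sum_t|X_t|^3)$ exact operations.*

*Proof.* By (9), the cap of Proposition 3 satisfies the hypotheses of Proposition 2. This gives $H$ and (12). If $Q[v]>0$, then $|Q|[v]\le2Q_+[v]$, so (12) implies (5).

Write $r(\lambda)=a^\top(\lambda I-\Gamma)^{-1}a'$, where $\Gamma$ is the $d\times d$ companion matrix of the denominator. The matrix $F=I\otimes Q-\Gamma\otimes I$ is nonsingular, and

$$r(Q)[x]=x^\top(a^\top\otimes I)z\qquad\text{where}\qquad Fz=(a'\otimes I)x.$$

Imposing this equation by multipliers gives a balanced border of $D$ with $2d$ copies of each variable. A copy of $i$ is adjacent to a copy of $j$ only if $i=j$ or $Q_{ij}\ne0$.

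Since $P=Q+D$, the left side of (11) contains four terms in $D$. Replace each by this border, and replace $H_0$ by its border. Placing all copies of $i$ in the bags containing $i$ gives a balanced border of order $8d+15$.

Apart from the seed, the work is $O(d^2)$ for the coefficients of $r$ and $O(d(n+\operatorname{nnz}Q))$ for assembly. □

For $s=1$, (12) says that $M$ lies below the spectral metric $Q_-+\delta I$ itself. The order is then $O(\log^2\kappa)$, and no eigenvector has been computed.

### 4.2 KKT system and inertia

**Corollary 1** (Newton systems). *Consider a symmetric KKT matrix whose primal block is $Q$ plus a diagonal matrix, with a binary tree decomposition $\{X_t\}$. Under the hypotheses of Theorem 2, the metric $M$ can be added through a border that enlarges each bag by a factor $O(k)$.*

*If there are $2\nu$ auxiliary variables, the inertia of the bordered matrix is that of the corrected KKT matrix plus $(\nu,\nu,0)$. This inertia, and the solution of a nonsingular Newton system, can be found in $O(k^3\sum_t|X_t|^3)$ exact operations.*

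*Proof.* Apply Theorem 2 to the bags restricted to primal indices. The inertia formula follows from additivity under Schur complements. The elimination in Proposition 1, applied to the bordered matrix, diagonalizes it by invertible substitutions local to the bags. □

By (12), this fixed metric satisfies the accepted-model assumption (C2) of [1] with margin $\delta/2$. The only spectral information needed is a lower bound on $\lambda_{\min}(Q)$, and its looseness enters the cost through logarithms.

## 5 The lower bound

**Theorem 3** (Optimality of the width). *There is an absolute constant $c>0$ with the following property. For every integer $w\ge20$ and all $\kappa\ge2$, $s\ge1$ and $\delta>0$, there is a symmetric matrix $Q\succeq-\kappa\delta I$ of treewidth at most $w$ such that every border of every metric with slowdown $s$ has width at least $c\,w\,k(\kappa,s)$.*

The metric need not be minimal or commute with $Q$. The proof first shows that small slowdown forces the metric to approximate a matrix square root. It then finds one row that changes a square root in about $k$ independent directions. Finally, it arranges such rows so that no separator can avoid their effect.

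By scaling, take $\delta=1$. Put

$$\sigma=\sqrt\kappa,\qquad\gamma=2s-1+4s/\sigma\in(1,5s].$$

### 5.1 Slowdown forces a two-sided estimate

We use the homogeneous S-lemma [11]: if $Q[v_0]>0$ for some $v_0$, and $Q[v]\ge0$ implies $A[v]\ge0$, then $A\succeq\tau Q$ for some $\tau\ge0$.

**Lemma 3** (Two-sided estimate). *Let $Q=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$ with $L:=B^\top B\succeq\sigma^2I$, and call the second block of variables $y$. Every metric $M$ with slowdown $s$ satisfies*

$$\gamma^{-1}L^{1/2}\preceq2M_{yy}\preceq\gamma L^{1/2}.\tag{13}$$

*Proof.* Since $Q$ has a positive eigenvalue, every $v$ with $Q[v]\ge0$ is a limit of vectors with $Q[v]>0$. Applying the S-lemma to (5) gives

$$M\preceq s(Q_++I)-(1+\tau)Q$$

for some $\tau\ge0$. Test this on a top eigenvector of $Q$, whose eigenvalue is at least $\sigma$. Since $M\succeq0$, we get $1+\tau\le s(1+1/\sigma)$. Hence

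$$G:=Q+2M\preceq W:=(2s-1+2s/\sigma)|Q|+2sI.$$

Because $G\pm Q\succeq0$, we have $\begin{pmatrix}G&Q\\Q&G\end{pmatrix}\succeq0$. Replacing the last block by $W$ and taking a Schur complement gives $G\succeq QW^{-1}Q$.

Both $W$ and $QW^{-1}Q$ are functions of $Q^2=\operatorname{diag}(BB^\top,L)$. Since $L^{1/2}\succeq\sigma I$, their $y$ blocks are at most $\gamma L^{1/2}$ and at least $\gamma^{-1}L^{1/2}$, respectively. Finally, $G_{yy}=2M_{yy}$. □

### 5.2 One row can change every direction

**Lemma 4** (Rank-one change of a square). *For every $\alpha>1$ there is $h>0$ with*

$$\frac1h\ge c\,\frac{\log(2+1/(\alpha-1))}{\log(2\alpha)}\tag{14}$$

*such that, for every $N\ge1$ and $\Lambda=\operatorname{diag}(1,e^h,\dots,e^{(N-1)h})$, some $b\in\mathbb R^N$ satisfies*

$$\alpha\Lambda\preceq\Lambda':=(\Lambda^2+bb^\top)^{1/2}\preceq2\alpha\Lambda.\tag{15}$$

*Proof.* Define $\chi>1$ by $\chi^2=(\alpha+1)/(\alpha-1)$. Then

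$$1+\frac2{\chi^2-1}=\alpha,\qquad1+\frac2{\chi-1}=\frac{(\chi+1)^2}{\chi^2-1}\le2\alpha.\tag{16}$$

With $\lambda_i$ the diagonal entries of $\Lambda$, let

$$T_{ij}=\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}=\frac1{2\cosh(h(i-j)/2)}.$$

We choose $h$ so that $T\succ0$ has condition number at most $\chi$ for every $N$.

If $\chi<10$, take $h=2\log(9\alpha)$. The diagonal of $T$ is $1/2$, and its off-diagonal row sums are at most $2/(9\alpha-1)$. By Gershgorin's theorem and (16), its condition number is at most

$$1+\frac8{9\alpha-5}\le1+\frac2{2\alpha-1}\le\chi.$$

Here $\alpha-1>2/99$, so (14) holds.

If $\chi\ge10$, take $h=\pi^2/\log(\chi/2)<2\pi$, which also satisfies (14). The Fourier transform of $1/(2\cosh(x/2))$ is $\pi/\cosh(\pi\omega)$. By Poisson summation, the symbol of the Toeplitz matrix $T$ is

$$\frac\pi h\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(\theta+2\pi j)}h\ \ge\ \frac\pi h\operatorname{sech}\frac{\pi^2}h\qquad(|\theta|\le\pi).$$

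Comparison with an integral bounds the row sums of $T$ by $1/2+\pi/h$. Its condition number is therefore at most $(1+h/(2\pi))\cosh(\pi^2/h)\le2e^{\pi^2/h}=\chi$.

Now put $\eta=\chi/(2\lambda_{\min}(T))$ and $Y=\Lambda^{-1/2}(\eta T-\frac12I)\Lambda^{-1/2}$. Then

$$\frac{\chi-1}2\Lambda^{-1}\preceq Y\preceq\frac{\chi^2-1}2\Lambda^{-1},\qquad\Lambda Y+Y\Lambda+I=\eta\mathbf 1\mathbf 1^\top.$$

Multiplying the identity on both sides by $Y^{-1}$ gives

$$(\Lambda+Y^{-1})^2=\Lambda^2+bb^\top,\qquad b=\sqrt\eta\,Y^{-1}\mathbf 1.$$

Thus $\Lambda'=\Lambda+Y^{-1}$, and (15) follows from (16). □

**Choice of parameters.** Apply Lemma 4 with $\alpha=\gamma^3$. Let $N$ be the largest positive integer such that

$$\Omega^{16}\le\kappa,\qquad\text{where}\quad\Theta:=2\alpha e^{hN},\quad\Omega:=20\gamma^2\Theta,\tag{17}$$

and let $N=0$ if there is none. We claim that

$$k\le C(N+1).\tag{18}$$

Put $\zeta=s-1+1/\kappa$. We have $\log(2\alpha)\le C\log(2s)$, and $\alpha-1\le C\sqrt\zeta$ when $\zeta\le1$. Hence (14) gives $h\log(2+1/\zeta)\le C\log(2s)$, so $k\le1+C(\log\kappa)/h$.

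By maximality of $N$,

$$\log\kappa\le16h(N+1)+16\log(40\gamma^5).$$

If the first term on the right is the larger, (18) follows. Otherwise $\log\kappa\le C\log(2s)$. In that case $1/\zeta\le1$ for $s\ge2$, and $1/\zeta\le\kappa\le C$ for $s<2$. Thus $k\le C$, which proves (18).

### 5.3 Proof of Theorem 3

If $N<4096$, then $k\le C$. Any symmetric matrix of order $w+1$ with no zero entries and norm at most one proves the theorem, since width includes the graph of $Q$. Assume from now on that $N\ge4096$.

**The Hessian.** Put $m=\lfloor(w-3)/4\rfloor\ge\max\{4,w/6\}$ and $\ell=\max\{m,N\}$. Call the vertices of the $m\times\ell$ grid *sites*, and those of the $m\times\ell\times N$ grid *cells*. Each site carries a vertical column of $N$ cells, and each cell carries eight variables $y$.

Split the edges of the site grid into four matchings, numbered $1,\dots,4$. Split the vertical edges of the cell grid into two matchings, numbered 5 and 6. For matching $i$, define the orthogonal projector

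$$\Pi_i=\tfrac12\sum_{uv}(e_u+e_v)(e_u+e_v)^\top,$$

with the sum over its edges. It acts on sites for $i\le4$ and on cells for $i=5,6$. Define matrices on cells by

$$L_i=\begin{cases}I\otimes\Lambda^2+\Pi_i\otimes bb^\top,&i\le4,\\ I+(\alpha^2-1)\Pi_i,&i=5,6,\\ I,&i=7,8.\end{cases}$$

Their square roots are $(I-\Pi_i)\otimes\Lambda+\Pi_i\otimes\Lambda'$, $I+(\alpha-1)\Pi_i$ and $I$, respectively. All lie between $I$ and $\Theta I$.

Let $g_1,\dots,g_8$ be an orthonormal Hadamard basis of $\mathbb R^8$, with entries $\pm8^{-1/2}$. With $\omega_i=\sigma\Omega^{i-1}$, set

$$L=\sum_{i=1}^8\omega_i^2L_i\otimes g_ig_i^\top,\qquad\text{so that}\qquad L^{1/2}=\sum_{i=1}^8\omega_iL_i^{1/2}\otimes g_ig_i^\top.\tag{19}$$

By (17), $\sigma I\preceq L^{1/2}\preceq\sigma\Omega^8I\preceq\kappa I$.

Write $L=B^\top B$ with one row of $B$ for each rank-one term in these definitions. There are eight rows supported in each cell, one row for each vertical edge, and one *long row* for each edge of the site grid. A long row is supported on the two sites of its edge. Let $Q=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$. Then $Q\succeq-\kappa I$, and Lemma 3 applies.

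**Its treewidth.** The site grid has a decomposition with at most $m+1$ sites per bag. Replace each site by the at most four long rows that meet it.

Each site, together with its other rows, has a decomposition whose bags consist of two consecutive cells and one row. Add the site's long rows to these bags, and attach this decomposition to a bag that contained the site. All bags now have size at most $\max\{4m+4,21\}\le w+1$.

**A separator of the border.** Let $M$ have slowdown $s$ and a border $\mathcal M$ of width $w'$. Let $n_c=m\ell N$ be the number of cells, and mark one variable in each cell.

The balanced-separator theorem [12] states that a graph of treewidth $w'$ has a set $Z$ of at most $w'+1$ vertices whose removal leaves two nonadjacent parts, each containing at most two thirds of the marked vertices. We will show that

$$|Z|\ge mN/8192.\tag{20}$$

This is clear if $|Z|>n_c/2$. Otherwise one part contains between $n_c/4$ and $2n_c/3$ marked variables. Let $\Sigma$ be the diagonal matrix equal to $-1$ on that part and $+1$ elsewhere. We use the same symbol for its restrictions.

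Every nonzero entry of $\Sigma\mathcal M\Sigma-\mathcal M$ lies in a row or column of $Z$. Since $\Sigma\mathcal M\Sigma$ is a border of $\Sigma M\Sigma$, Lemma 2 gives

$$\operatorname{rank}(\Sigma M\Sigma-M)\le2|Z|.\tag{21}$$

Call an edge of the cell grid *cut* if the marked variables of its ends have opposite signs. At least $3n_c^2/8$ ordered pairs of cells have opposite marked signs. Join each pair by the path that corrects the three coordinates in turn. Each such path contains a cut edge, and each edge lies on at most $n_c\ell/2$ paths. Hence at least $3mN/4$ edges are cut.

**A subspace on which the signs increase curvature.** We find a subspace of the $y$ variables, of dimension at least $mN/4096$, on which

$$L^{1/2}[\Sigma y]>\gamma^2L^{1/2}[y]\qquad(y\ne0).\tag{22}$$

Call a cell *mixed* if $\Sigma$ is not constant on it.

*Case 1: at least half of the cut edges meet a mixed cell.* The grid has degree at most six, so there are at least $mN/16$ mixed cells. At least $mN/4096$ of them share the same diagonal sign pattern $\Sigma_0$.

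Since $\Sigma_0\ne\pm I$, we have $|g_i^\top\Sigma_0g_i|<1$ for all $i$. As $\Sigma_0$ is symmetric and orthogonal, $g_j^\top\Sigma_0g_i\ne0$ for some $i<j$. This number is a multiple of $1/4$.

For $y=z\otimes g_i$, with $z$ supported on the selected cells, (19) gives

$$L^{1/2}[y]\le\omega_i\Theta\|z\|^2,\qquad L^{1/2}[\Sigma y]\ge\frac{\omega_j}{16}\|z\|^2\ge\frac{20}{16}\gamma^2\omega_i\Theta\|z\|^2.$$

Thus (22) holds.

*Case 2: at least half of the cut edges join unmixed cells.* Orient each edge toward increasing coordinate. At least $mN/32$ of these edges come from the same matching $i$ and have the same sign at their initial cell.

Take the span of the vectors $(e_u-e_v)\otimes g_i$ over these edges $uv$. Up to one common sign, $\Sigma$ maps them to $(e_u+e_v)\otimes g_i$.

For $i=5,6$, this multiplies $L^{1/2}[y]$ by $\alpha$. For $i\le4$, collect the coefficients above each site edge $e$ in a vector $z_e\in\mathbb R^N$. Then

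$$L^{1/2}[y]=2\omega_i\sum_e\Lambda[z_e],\qquad L^{1/2}[\Sigma y]=2\omega_i\sum_e\Lambda'[z_e].$$

By (15) the ratio is at least $\alpha$. Since $\alpha=\gamma^3>\gamma^2$, (22) holds again.

**End of the proof.** For nonzero $y$ in this subspace, (13) and (22) give

$$2M_{yy}[\Sigma y]\ge\gamma^{-1}L^{1/2}[\Sigma y]>\gamma L^{1/2}[y]\ge2M_{yy}[y].$$

Thus $\Sigma M\Sigma-M$ has rank at least $mN/4096$, and (21) proves (20). Since $mN\ge16384$,

$$w'\ge\frac{mN}{8192}-1\ge\frac{mN}{16384}\ge c\,wk$$

by (18). □

## 6 Curvature events

The metric in [1] is revised at events, using curvature on the current face. Fixing a variable removes one row and column of the Hessian, which we represent by setting them to zero. This is a change of rank at most two. The next result determines how many rank-one modifications of the metric it can require.

**Theorem 4** (Rank of a metric change). *Let $\kappa\ge2$, $s\ge1$ and $\delta>0$.*

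*(a) Let $Q_0,Q_1,\ldots\succeq-\kappa\delta I$ be revealed one at a time. One can choose online a minimal metric $H_i$ for each $Q_i$ so that $M_i=H_i+\frac\delta2I$ has slowdown $s$ and*

$$\operatorname{rank}(M_i-M_{i-1})\le Ck\operatorname{rank}(Q_i-Q_{i-1}).$$

*(b) There are $Q,Q'\succeq-\kappa\delta I$, with $Q$ obtained from $Q'$ by zeroing one row and column, such that any metrics $M$ for $Q$ and $M'$ for $Q'$ with slowdown $s$ satisfy $\operatorname{rank}(M-M')\ge ck-1$.*

*Proof.* (a) We first maintain a seed. Write $Q=P_0-H_0$, with positive semidefinite terms whose ranges meet only in zero. For a change $+aa^\top$, add $aa^\top$ to $P_0$. For a change $-aa^\top$, add it to $H_0$.

The two ranges now meet in dimension at most one. If $u\ne0$ spans the intersection, subtract from both terms the largest multiple of $uu^\top$ that keeps both positive semidefinite. Neither range grows, and by maximality $u$ leaves one of them. The seed is minimal again and has changed by rank at most two. A general change is split into rank-one changes.

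Apply Propositions 2 and 3 with the same function $r$ at every step. Use the border of Theorem 2, but leave the seed as an explicit block. Per unit of rank in the change of $Q$, the four borders of $D$ change by total rank at most $8d$. The two terms in $Q$ contribute at most 2, and so does the seed. Lemma 2 gives the factor $8d+4\le Ck$.

(b) Scale to $\delta=1$ and use the parameters of Section 5.2. By (18), it suffices to force rank at least $N$, and we may assume $N\ge1$. Form $Q$ and $Q'$ as in Lemma 3 from

$$B=\sigma\begin{pmatrix}\Lambda\\0\end{pmatrix},\qquad B'=\sigma\begin{pmatrix}\Lambda\\b^\top\end{pmatrix}.$$

Both have norm at most $\sigma\Theta\le\kappa$. By (13) and (15),

$$2M'_{yy}\succeq\gamma^2\sigma\Lambda\succ\gamma\sigma\Lambda\succeq2M_{yy}.$$

Hence $M'-M$ has rank at least $N$. □

## 7 Discussion

The rank of a correction and its cost in a sparse factorization are separate quantities. By Theorem 1, least rank is compatible with bags of essentially the original size, even if half of the eigenvalues are negative. The unavoidable cost comes from preserving curvature across a range of scales. In the worst case, the width multiplier has order $\log^2\kappa$ for no slowdown, order $\log\kappa$ for a fixed slowdown $s>1$, and constant order when $s$ is a fixed positive power of $\kappa$.

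The lower bound has a definite scope. Slowdown compares one metric with the spectral metric on all subspaces where $Q$ is positive definite. A metric tailored to a particular polyhedron or to a known optimal face may be cheaper. Treewidth measures direct factorization, so the theorem does not limit iterative linear solvers.

The upper bounds use exact arithmetic, and their constants have not been optimized. No floating-point stability or practical speedup is claimed, and no experiments were performed. Theorem 4(a) bounds the rank of each update but does not also maintain the small width of Theorem 2.

## 8 Conclusion

High-rank indefiniteness does not prevent a sparse, curvature-preserving DC convexification. For Hessians $Q\succeq-\kappa\delta I$ of treewidth at most $w$, with $w\ge20$, the worst-case width needed for slowdown $s$ is $\Theta(w\,k(\kappa,s))$. A least-rank correction with a residual scalar attains this order, and no other metric, border or elimination order improves it by more than a constant factor in the worst case.
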